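# A SHORT ALGEBRAIC PROOF FOR THE PRIMAL-DUAL AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a twice-continuously differentiable equality-constrained problem with a primal-dual solution that satisfies the second-order sufficient conditions. Gill and Robinson showed that this solution is an isolated unconstrained minimizer of their primal-dual augmented Lagrangian if the multiplier estimate is exact, the dual weight $\nu$ is positive, and the penalty parameter $\mu>0$ is small enough. We prove this theorem under the same assumptions, with no condition on the rank of the constraint Jacobian. Positive definiteness of the Hessian is obtained by factoring a difference of squares and completing one square. This replaces both the inertia calculation of the original proof and the compactness argument of the shortest known alternative. It also gives an explicit range for $\mu$ that is independent of $\nu$.

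**Key words.** Nonlinear programming, augmented Lagrangian methods, primal-dual methods, second-order sufficient conditions, Finsler's lemma.

**AMS subject classifications.** 15A63, 49M37, 65K05, 90C30

## 1. Introduction

This note concerns a merit function for the problem

$$\text{(NEP)} \qquad \underset{x\in\mathbb{R}^n}{\text{minimize}} \;\; f(x) \quad \text{subject to} \quad c(x) = 0,$$

in which $f:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$ have continuous second derivatives.

The augmented Lagrangian of Hestenes [8] and Powell [11] turns a solution of (NEP) into an unconstrained minimizer with respect to $x$, provided that the second-order sufficient conditions hold, the multipliers are exact, and the penalty is strong enough. Gill and Robinson [7] added a term that makes the multipliers variables of the minimization as well. Their main result [7, Theorem 3.1] is the corresponding statement for the primal-dual pair.

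Both results depend on a matrix lemma that goes back to Finsler [5] and Debreu [3]: a symmetric matrix $H$ that is positive definite on the null space of $J$ becomes positive definite when a large enough multiple of $J^TJ$ is added. Gill and Robinson establish this with a singular-value decomposition, a Schur complement and Sylvester's law of inertia. Textbooks either argue by contradiction, using compactness of the unit sphere (see, e.g., Bertsekas [1]), or estimate the null-space and range-space contributions separately (see, e.g., Nocedal and Wright [10, Chapter 17]). The simplest route to the primal-dual theorem that we know from the literature is through the compactness argument.

Here the matrix lemma is replaced by one line of algebra. The ingredients have precedents. The closest is the slack-matrix form of Finsler's lemma used in control theory, which asserts that $H+XJ+J^TX^T$ is positive definite for some $X$ (see de Oliveira and Skelton [4], and Ishihara, Kussaba and Borges [9, Lemma 1]). A correction of this type, built from the pseudo-inverse of $J$, occurs in the Hessian of Fletcher's augmented Lagrangian [6] (see Curtis, Guo and Robinson [2, equations (15)–(17)]). Absorbing such a correction by completing a square is standard. What we add is the observation that, after $H$ is shifted by the constant in the second-order condition, a suitable $X$ can be read off from a difference of squares and needs no further estimate.

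Section 2 proves the matrix inequality. Section 3 deduces the theorem, discusses the range of $\mu$, and compares the argument with earlier ones.

### 1.1. Notation and Terminology

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The gradient of $f$ is $g(x)$, the Jacobian of $c$ is $J(x)$, and $H(x,y)$ is the Hessian with respect to $x$ of the Lagrangian $\mathcal{L}(x,y)=f(x)-c(x)^Ty$. A local minimizer is *isolated* if some neighborhood of it contains no other local minimizer.

A *generalized inverse* of an $m\times n$ matrix $J$ is an $n\times m$ matrix $G$ with $JGJ=J$. One always exists: let $G$ send each vector of a basis of $\operatorname{range}(J)$ to one of its preimages, and extend $G$ linearly to $\mathbb{R}^m$.

## 2. The Hestenes-Powell Augmented Hessian

At a solution with exact multipliers, the Hestenes-Powell function has a Hessian of the form $H+J^TJ/\mu$. The following lemma bounds such a matrix from below.

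**Lemma 2.1.** *Let $H$ be symmetric, and suppose that $z^THz\ge\omega\|z\|^2$ whenever $Jz=0$. Let $G$ be a generalized inverse of $J$, and put*

$$B=G^T(H-\omega I)\big(I-\tfrac12GJ\big). \tag{2.1}$$

*Then, for every $\mu>0$ and every vector $p$,*

$$p^THp+\frac1\mu\|Jp\|^2\;\ge\;\omega\|p\|^2-\mu\|Bp\|^2. \tag{2.2}$$

**Proof.** Put $K=H-\omega I$ and $z=p-GJp$. Then $Jz=0$, so $z^TKz\ge0$, and

$$p^TKp\;\ge\;p^TKp-z^TKz\;=\;(p-z)^TK(p+z)\;=\;2(Jp)^TBp\;\ge\;-\frac1\mu\|Jp\|^2-\mu\|Bp\|^2.$$

The first equality uses the symmetry of $K$, the second substitutes for $z$, and the last step is $\|Jp+\mu Bp\|^2\ge0$. ∎

## 3. The Generalized Primal-Dual Augmented Lagrangian

For a multiplier estimate $y_e$ and scalars $\mu>0$ and $\nu$, the function of Gill and Robinson is

$$\mathcal{M}(x,y\,;y_e,\mu,\nu)=\mathcal{L}(x,y_e)+\frac1{2\mu}\|c(x)\|^2+\frac{\nu}{2\mu}\|c(x)+\mu(y-y_e)\|^2. \tag{3.1}$$

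The next result is [7, Theorem 3.1], together with a value for the threshold $\bar\mu$.

**Theorem 3.1.** *Write $J=J(x^*)$ and $H=H(x^*,y^*)$, and suppose that*

- **(i)** $c(x^*)=0$,
- **(ii)** $g(x^*)=J^Ty^*$, *and*
- **(iii)** *for some $\omega>0$, the bound $p^THp\ge\omega\|p\|^2$ holds whenever $Jp=0$.*

*Then $(x^*,y^*)$ is a stationary point of $\mathcal{M}(x,y\,;y^*,\mu,\nu)$ for every $\mu>0$ and every $\nu$.*

*Define $B$ by (2.1), and let $\bar\mu=\omega/\|B\|^2$ (if $B=0$, let $\bar\mu$ be any positive number). If $\nu>0$ and $0<\mu<\bar\mu$, then $\nabla^2\mathcal{M}$ is positive definite at $(x^*,y^*)$, and this point is an isolated unconstrained minimizer of $\mathcal{M}(x,y\,;y^*,\mu,\nu)$.*

**Proof.** At a zero of a twice-differentiable vector function $r$, the function $\frac12\|r\|^2$ has zero gradient, and its second derivative along $d$ is $\|r'd\|^2$. By (i), both vectors inside the norms in (3.1) vanish at $(x^*,y^*)$ when $y_e=y^*$. By (ii), $\mathcal{L}(\cdot\,,y^*)$ is stationary at $x^*$. Hence $\nabla\mathcal{M}=0$ at $(x^*,y^*)$, and the second derivative along $d=(p,q)$ is

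$$
\begin{aligned}
d^T\nabla^2\mathcal{M}\,d&=p^THp+\frac1\mu\|Jp\|^2+\frac\nu\mu\|Jp+\mu q\|^2\\
&\ge\big(\omega-\mu\|B\|^2\big)\|p\|^2+\frac\nu\mu\|Jp+\mu q\|^2,
\end{aligned}
$$

where the inequality is (2.2). For $\nu>0$ and $0<\mu<\bar\mu$, both coefficients on the last line are positive. That line is therefore positive unless $p=0$ and $Jp+\mu q=0$, that is, unless $d=0$.

Being continuous, $\nabla^2\mathcal{M}$ remains positive definite on an open ball centered at $(x^*,y^*)$. On this ball $\mathcal{M}$ is strictly convex, so $(x^*,y^*)$ minimizes it and is its only stationary point. ∎

### 3.1. The range of the penalty parameter

If $J\ne0$, let $\sigma$ be its smallest positive singular value and take $G$ to be its pseudo-inverse. Then $\|G\|=1/\sigma$, and $GJ$ is an orthogonal projector, so $\|I-\frac12GJ\|\le1$. It follows that $\|B\|\le\|H-\omega I\|/\sigma$. Under the assumptions of Theorem 3.1, the minimizer is thus isolated for all positive $\mu$ and $\nu$ such that

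$$\mu\,\|H-\omega I\|^2<\omega\sigma^2.$$

The value $\bar\mu=\omega/\|B\|^2$ cannot be increased by a constant factor. To see this, take $f(x)=\frac12(x_1^2-x_2^2)$ and $c(x)=x_2$, with $x^*=0$, $y^*=0$, $\omega=1$ and $G=(0,\,1)^T$. Then $B=(0,\,-1)$ and $\bar\mu=1$. On the line $x=(0,t)$, $y=-t/\mu$, we have $\mathcal{M}=\frac12(1/\mu-1)t^2$, so the origin is not an isolated minimizer for any $\mu\ge1$.

On other problems $\bar\mu$ may be conservative. The longer calculation in [7] identifies the exact threshold for positive definiteness, although the theorem there asserts only that some threshold exists.

### 3.2. Relationships between proofs

Every proof of Theorem 3.1 also proves the Finsler-Debreu lemma. Indeed, if $f(x)=\frac12x^THx$, $c(x)=Jx$ and $(x^*,y^*)=(0,0)$, then on the subspace $y=-Jx/\mu$ the function $\mathcal{M}$ equals $\frac12x^T(H+J^TJ/\mu)x$. Proofs of the theorem should therefore be compared with their proofs of that lemma included. The remaining steps, differentiation and the final appeal to continuity, can be taken to be the same in each. Table 1 lists what the different arguments need for the lemma.

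Table 1: Proofs that $H+J^TJ/\mu$ is positive definite for small $\mu$.

| Proof | Ingredients | Value for $\bar\mu$ |
|---|---|---|
| Inertia [7] | singular-value decomposition, congruences, Schur complement, eigenvalue shift | exact |
| Splitting [10] | orthogonal decomposition, separate bounds on each block, completed square | sufficient |
| Compactness [1] | sequence of counterexamples, convergent subsequence, passage to the limit | none |
| Lemma 2.1 | generalized inverse, difference of squares, completed square | sufficient |

The nearest competitor is the compactness argument. It supposes that for each positive integer $k$ there is a unit vector $p_k$ with $p_k^THp_k+k\|Jp_k\|^2\le0$. It then shows that $Jp_k\to0$, extracts a convergent subsequence, and finds that the limit violates (iii). Monotonicity in $k$ completes the proof.

That argument and Lemma 2.1 take about the same space, and we claim no saving in length over it. The simplification is in what the reader must know and check. Lemma 2.1 involves no contradiction and no limit, and it can be verified by multiplying out the identity

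$$p^THp+\frac1\mu\|Jp\|^2=\omega\|p\|^2-\mu\|Bp\|^2+z^T(H-\omega I)z+\frac1\mu\|Jp+\mu Bp\|^2,\qquad z=p-GJp,$$

whose last two terms are nonnegative. No compactness is concealed in the constants. The matrix $G$ can be found by Gaussian elimination, and the Cauchy-Schwarz inequality allows $\|B\|^2$ to be replaced by the sum of the squares of the entries of $B$.

## 4. Conclusion

Under the second-order sufficient conditions, and with exact multipliers, the Hessian of the primal-dual augmented Lagrangian at the solution is bounded below by a weighted sum of two squared norms. The weights are positive when $\nu>0$ and $0<\mu<\bar\mu$. This gives the theorem of Gill and Robinson in full, with an explicit $\bar\mu$, from elementary algebra and the continuity of the second derivatives.
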